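# Embedding Dimension Is the Minimal Dimension of Convex Surrogate Losses for Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration justifies a convex surrogate loss when the model can fit every input separately. We ask how many outputs a convex surrogate needs when the model is linear in arbitrary fixed features and must only match the prediction rules that those features represent. For every finite target loss and every dimension $d$, we identify the smallest possible worst-case regret: it equals the least *defect* of a $d$-dimensional code for the predictions. It vanishes exactly when $d$ is at least the embedding dimension. Thus the optimality of embeddings, conjectured by Finocchiaro et al. [2020] and refuted for calibration by Cao et al. [2026], holds for every target loss once the model may be misspecified.

We then estimate the optimum. For $K$-class classification, the best approximation factor with $d$ outputs is $\Theta(K^{1/d})$, and $1/\epsilon$ outputs are necessary and sufficient for regret $\epsilon$, up to logarithmic factors. Under rejection with cost $c\le 0.5$, no convex surrogate with $o(\log K)$ outputs has an asymptotically better guarantee than always rejecting. Finally, we give a bounded loss that is calibrated in dimension 7 but needs $\Omega(K^{1/3}/\log K)$ outputs to reach a fixed constant regret.

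## 1 Introduction

Discrete prediction problems are usually solved by minimizing a convex surrogate loss of a $d$-dimensional score. The size of the resulting optimization problem grows with $d$, so one wants the smallest $d$ for which surrogate minimization solves the original problem.

Two candidates for this number have been studied. The *convex calibration dimension* ranges over all calibrated convex surrogates [Ramaswamy and Agarwal, 2016]. The *embedding dimension* ranges only over polyhedral surrogates that reproduce the target loss at one point per prediction. Finocchiaro et al. [2020] conjectured that the two agree. Cao et al. [2026] disproved this using classification with rejection (CwR). At cost $c=0.5$, the embedding dimension is $\lceil\log_2K\rceil$ but four outputs suffice for calibration. At smaller costs two suffice.

This suggests that embeddings waste dimensions. However, calibration concerns minimization over all functions, whereas a convex learning problem is typically posed over a linear model, such as a linear head on fixed features. A modest requirement for such a model is the following:

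> If the features already represent a prediction rule exactly, then minimizing the surrogate should do no worse than that rule.

In this work, we show that the dimension needed for this requirement is exactly the embedding dimension. In Section 3, we define the defect of a code and turn every code into a surrogate whose regret is at most its defect. In Section 4, we prove that no convex surrogate does better, whatever its domain, smoothness or link (Theorem 9). The proof extracts a code from an arbitrary surrogate as a family of Lagrange multipliers. In Section 5, we estimate the optimal regret for classification and CwR, which requires a new construction of higher-rank antipodal sets. In Section 6, we show that a constant calibration dimension does not even guarantee small regret in subpolynomial dimension. Table 1 lists the main consequences.

| Target loss | Outputs for calibration | Outputs for linear models (this work) |
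|---|---|---|
| Any finite loss | Convex calibration dimension | Embedding dimension |
| CwR, $c=0.5$ | At most 4 [Cao et al., 2026] | Exactly $\lceil\log_2K\rceil$ |
| CwR, fixed $c<0.5$ | 2 [Cao et al., 2026] | $\Omega(\log K)$, even for regret $c/2$ |
| Classification | $K-1$ [Ramaswamy and Agarwal, 2016] | $\widetilde\Theta(1/\epsilon)$ for regret $\epsilon$ |
| Loss of Section 6 | At most 7 | $\Omega(K^{1/3}/\log K)$ for regret $0.005$ |

*Table 1: Required numbers of outputs. The notation $\widetilde\Theta$ hides powers of $\log K$.*

**Related work.** Lower bounds on the calibration dimension use subgradients that balance at one label distribution [Ramaswamy and Agarwal, 2016, Finocchiaro et al., 2021]; Zhang [2026] gives a recent application. Finocchiaro et al. [2020] characterize embeddings through such subgradients. We use the same objects, but couple them across many distributions.

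It is known that calibration does not control restricted models [Long and Servedio, 2013, Awasthi et al., 2022]. In binary classification, $L_1$ regression with a random threshold competes with every represented classifier [Kalai et al., 2008], and the hinge loss is essentially the best convex loss for margin guarantees [Ben-David et al., 2012]. Our upper bound generalizes the first of these arguments.

The closest precedent for our lower bound is due to Nguyen et al. [2009] and Duchi et al. [2018]. They show that two losses rank all quantizers of the input alike only if their Bayes risks are affinely related, and agreement of Bayes risks is what characterizes embeddings [Finocchiaro et al., 2024]. Selecting a quantizer is a nonconvex problem, however, and these results do not identify the regret in a given dimension. Belrose et al. [2023] show that a feature with equal class-conditional means is useless to every convex loss on linear models. Our defect measures how useful such a feature can still be for the target loss. Chornomaz et al. [2024] study a different resource, the total number of parameters in a convex reduction.

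Trade-offs between dimension and accuracy for unrestricted models appear in Nueve et al. [2024] and Zhang and Scott [2025]. The irreducible term in the latter bound scales with the coherence of a label code, which is at least of order $d^{-1/2}$ for $d\le K/2$. We obtain $\widetilde O(1/d)$ under misspecification.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, let $\Delta^K$ be the probability simplex, and let $[\![\cdot]\!]$ denote an indicator.

### 2.1 Target Losses, Calibration and Embedding

Let $\mathcal Y=[K]$ be the labels and $\widehat{\mathcal Y}$ a finite set of predictions. A target loss is a map $\ell:\widehat{\mathcal Y}\times\mathcal Y\to[0,B]$. For $\eta\in\Delta^K$, put
$$R_\ell(t,\eta)=\sum_y\eta_y\ell(t,y),\qquad H(\eta)=\min_tR_\ell(t,\eta).$$
We assume that $\ell$ is *non-redundant*: each prediction is the unique optimum for some $\eta$, and hence for some $\eta$ of full support. A *lottery* $\lambda$ is a distribution on $\widehat{\mathcal Y}$, and $\ell(\lambda,y)=\sum_t\lambda_t\ell(t,y)$.

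Our main examples are $\ell_{01}(t,y)=[\![t\ne y]\!]$ and the CwR loss $\ell_{01c}$, which adds a prediction $\bot$ of constant cost $c\in(0,1-1/K)$.

A *$d$-dimensional convex surrogate* is a map $L:\mathcal C\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, where $\mathcal C\subseteq\mathbb R^d$ is nonempty and convex. We assume neither continuity nor the existence of minimizers. Put $R_L(\theta,\eta)=\sum_y\eta_yL(\theta,y)$. A *link* $\varphi$ maps $\mathcal C$ to predictions or, more generally, to lotteries.

**Definition 1 (Calibration).** A pair $(L,\varphi)$ with a deterministic link is *calibrated* if, for every $\eta$, the prediction $\varphi(\theta)$ is optimal for $\eta$ whenever $R_L(\theta,\eta)$ is sufficiently close to its infimum.

**Definition 2 (Embedding [Finocchiaro et al., 2020]).** A loss $L$ on $\mathbb R^d$ *embeds* $\ell$ if there is a map $\psi:\widehat{\mathcal Y}\to\mathbb R^d$ with two properties. First, $L(\psi(t),y)=\ell(t,y)$ for all $t,y$. Second, for every $\eta$, the point $\psi(t)$ minimizes $R_L(\cdot,\eta)$ exactly when $t$ minimizes $R_\ell(\cdot,\eta)$. The *embedding dimension* $\operatorname{edim}(\ell)$ is the least $d$ for which a convex polyhedral loss embeds $\ell$.

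### 2.2 Agnostic Regret over Linear Models

**Definition 3 (Linear Task).** A *linear task* consists of a finite input space $\mathcal X$, a distribution of $(X,Y)$, a linear space $\mathcal G$ of real functions on $\mathcal X$, and a rule $h:\mathcal X\to\widehat{\mathcal Y}$ such that $[\![h(\cdot)=t]\!]\in\mathcal G$ for every $t$.

The space $\mathcal G$ is the span of the features. The learner minimizes $\mathcal R_L(f)=\mathbb E\,L(f(X),Y)$ over the convex set
$$\mathcal F=\{f\in\mathcal G^d: f(\mathcal X)\subseteq\mathcal C\}.$$
We write $\mathcal R_\ell(h)=\mathbb E\,\ell(h(X),Y)$.

**Definition 4 (Agnostic Regret).** For $\rho\ge1$, let
$$\operatorname{Reg}_\rho(L,\varphi)=\sup\ \limsup_{n\to\infty}\big[\mathcal R_\ell(\varphi\circ f_n)-\rho\,\mathcal R_\ell(h)\big].$$
The supremum is over all linear tasks and all sequences $f_n\in\mathcal F$ with $\mathcal R_L(f_n)\to\inf_{\mathcal F}\mathcal R_L$. We call $\operatorname{Reg}_1$ the *regret*. The pair is *agnostically consistent* if $\operatorname{Reg}_1\le0$, and it has *approximation factor* $\rho$ if $\operatorname{Reg}_\rho\le0$.

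If $\mathcal G$ contains every function, the minimization splits over inputs and calibration is enough. Definition 4 allows any $\mathcal G$. In return, it only asks the learner to match rules whose one-hot encoding lies in $\mathcal G$.

## 3 Surrogate Losses from Codes

This section introduces the quantity that governs the regret. Its proofs are in Appendix A.

A *code* is a map $\psi:\widehat{\mathcal Y}\to\mathbb R^d$. Extend it to lotteries by $\psi(\lambda)=\sum_t\lambda_t\psi(t)$, and let $\mathcal C_\psi$ be the convex hull of the codewords. The *envelope* of $\ell$ is
$$L_\psi(\theta,y)=\min\{\ell(\lambda,y):\psi(\lambda)=\theta\},\qquad\theta\in\mathcal C_\psi. \tag{1}$$
It is polyhedral, and it is the largest convex function on $\mathcal C_\psi$ that is at most $\ell(t,y)$ at each $\psi(t)$.

Different labels may use different lotteries in (1). The envelope can therefore promise a risk that no prediction achieves. The defect measures this shortfall.

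**Definition 5 (Defect).** For $\rho\ge1$, let
$$\delta_\rho(\psi)=\max_{\theta\in\mathcal C_\psi,\ \eta\in\Delta^K}\big[H(\eta)-\rho R_{L_\psi}(\theta,\eta)\big],\qquad w_\rho(\ell,d)=\inf_{\psi:\widehat{\mathcal Y}\to\mathbb R^d}\delta_\rho(\psi).$$

Equivalently, $\delta_1(\psi)$ is the most by which a random prediction $T$ can beat the best constant prediction while $\mathbb E[\psi(T)\mid Y]$ is constant.

**Lemma 6.** *The infimum defining $w_\rho(\ell,d)$ is attained. Moreover, $w_1(\ell,d)\ge0$, with equality if and only if $d\ge\operatorname{edim}(\ell)$.*

**Lemma 7 (Regret Bound for Envelopes).** *For every code $\psi$ and every $\rho\ge1$, there is a link $\varphi$ such that, on every linear task and for all $f\in\mathcal F$,*
$$\mathcal R_\ell(\varphi\circ f)\le\rho\,\mathcal R_\ell(h)+\delta_\rho(\psi)+\rho\Big(\mathcal R_{L_\psi}(f)-\inf_{\mathcal F}\mathcal R_{L_\psi}\Big).$$

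The proof uses only that $\psi\circ h\in\mathcal F$. The bound therefore also holds for norm-constrained models and convex hulls that contain $\psi\circ h$.

## 4 Optimality of Codes among All Convex Surrogate Losses

A general convex surrogate comes with no code, and the losses of Cao et al. [2026] save dimensions by not embedding the target. We show that this freedom is of no use on linear tasks. The proofs are in Appendix B.

### 4.1 A Task on Which the Surrogate Ignores a Good Rule

**Theorem 8.** *Let $L$ be a $d$-dimensional convex surrogate, $\rho\ge1$ and $\epsilon>0$. There is a linear task with two categorical inputs $X=(Z,T)$, the additive feature space $\mathcal G=\{\alpha(z)+\beta(t)\}$, and the rule $h(z,t)=t$, such that:*

1. *Some minimizing sequence for $\mathcal R_L$ depends on $Z$ only.*
2. *Every predictor that depends on $Z$ only has target risk at least $\rho\,\mathcal R_\ell(h)+w_\rho(\ell,d)-\epsilon$.*
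3. *If $(L,\varphi)$ is calibrated, then along every minimizing sequence, $\varphi\circ f_n$ eventually depends on $Z$ only.*

*Proof sketch.* Let $Z$ range over a fine net of label distributions, with $Y\sim z$ given $Z=z$. At the best score for $z$, the surrogate has subgradients $g_{z,y}\in\mathbb R^d$ that average to zero under $z$. The model gains nothing from $T$ if
$$\mathbb E\big[g_{Z,Y}[\![T=t]\!]\big]=0\quad\text{for every }t. \tag{2}$$
Making $T$ as good a prediction as possible subject to (2) is a linear program. Its dual variables are one vector $\psi(t)\in\mathbb R^d$ per prediction, which is a code. Up to the resolution of the net, the dual objective at $\psi$ is at least $\delta_\rho(\psi)$. □

Items 1 and 2 apply even to links fitted with full knowledge of the distribution. Item 3 shows that, for calibrated surrogates, the failure does not come from tie-breaking.

### 4.2 The Optimal Regret in Every Dimension

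**Theorem 9 (Main Theorem).** *For every target loss $\ell$, every $d$ and every $\rho\ge1$,*
$$\min_{(L,\varphi)}\operatorname{Reg}_\rho(L,\varphi)=w_\rho(\ell,d),$$
*where the minimum is over all $d$-dimensional convex surrogates and all links. A polyhedral surrogate attains the minimum. In particular, an agnostically consistent $d$-dimensional convex surrogate exists if and only if $d\ge\operatorname{edim}(\ell)$.*

Thus neither curvature nor a constrained domain can lower the dimension. For CwR with $c=0.5$, combining Theorem 9 with Cao et al. [2026, Theorem 23] shows that exactly $\lceil\log_2K\rceil$ outputs are needed. This is the dimension of the binary-encoded loss of Ramaswamy et al. [2018].

**Remark 10 (Interactions of Bounded Order).** Theorem 8 persists for models with all interactions of a fixed order $k$. Identify the range of $Z$ with a cyclic group, and replace $Z$ by $k$ uniformly random shares that sum to $Z$. Let $\mathcal G$ be spanned by all functions of at most $k$ of the $k+1$ inputs.

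Given all shares, $Y$ still has distribution $Z$. Any $k-1$ shares are independent of $(Z,T,Y)$, so (2) makes $g_{Z,Y}$ orthogonal to every spanning function that involves $T$. The proof in Appendix B then applies with the shares included in the input.

## 5 Optimal Regret for Classification and CwR

By Theorem 9, it remains to study codes. The proofs for this section are in Appendix C.

### 5.1 Fewer Than Logarithmically Many Outputs

The next lemma adapts the volume argument of Danzer and Grünbaum [1962], in the multiple-covering form of Naszódi et al. [2023].

**Lemma 11.** *For every integer $2\le s\le K$,*
$$w_\rho(\ell_{01c},d)\ge\min\{c,1-1/s\}-\rho\Big(\frac{s-1}{K}\Big)^{1/d}.$$
*The same bound holds for $\ell_{01}$ with $c=1$.*

**Theorem 12.** *Let $K\ge3$. Among $d$-dimensional convex surrogates:*

1. *The best approximation factor for $\ell_{01}$ lies between $K^{1/d}/2$ and $2K^{1/d}$.*
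2. *For $c\le0.5$, the best approximation factor for $\ell_{01c}$ lies between $cK^{1/d}$ and $K^{1/d}/c$. The best regret is at least $c-K^{-1/d}$.*

Always rejecting has regret $c$. Every two-dimensional convex surrogate, including the calibrated one of Cao et al. [2026], has regret at least $c-K^{-1/2}$.

### 5.2 Nearly Optimal Codes for Small Regret

For a code of the labels, put $M_y(\theta)=\max\{\lambda_y:\psi(\lambda)=\theta\}$. The envelope of $\ell_{01}$ is $1-M_y(\theta)$. We want a code for which no small set of labels can claim more than the total mass, even though each label chooses its own lottery.

**Theorem 13.** *For all $2\le s\le K$, there is a code $\psi:[K]\to\mathbb R^d$ with $d=O(s\log^2(eK/s))$ such that*
$$\sum_{y\in S}M_y(\theta)\le1\qquad\text{for all }\theta\in\mathcal C_\psi\text{ and all }|S|\le s. \tag{3}$$

The code hashes labels into buckets and uses an error-correcting code inside each bucket. Such ingredients are standard in sketching and sparse recovery [Cormode and Muthukrishnan, 2005, Berinde et al., 2008]. The usual recovery guarantees compare two vectors, up to a constant factor. Inequality (3) concerns $s$ different vectors and needs the constant to be exactly 1. We obtain it by first removing the mass common to all lotteries with code $\theta$.

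**Corollary 14.**

1. *Let $2/K\le\epsilon\le1/4$. The least dimension of a convex surrogate with regret at most $\epsilon$ for $\ell_{01}$ is at least $\ln(\epsilon K)/(4\epsilon)$ and at most $O(\log^2(\epsilon K)/\epsilon)$.*
2. *Let $c=1-1/s$ for an integer $2\le s<K$. Then*
$$(s-1)\ln\frac K{s-1}\le\operatorname{edim}(\ell_{01c})\le O\big(s\log^2(eK/s)\big).$$

**Remark 15 (Higher-rank Antipodal Sets).** A set is *antipodal of rank $k$* if, for any $k+1$ of its points, an affine map sends the set into a $k$-simplex and those points onto the vertices. Lami et al. [2023] and Naszódi et al. [2023] build such sets from perfect hash families. With random hashing, this gives $K$ points in dimension $O(k^3\log K)$. Naszódi et al. prove that dimension $k\ln(K/k)$ is necessary, and ask for the gap to be closed.

The code of Theorem 13 is antipodal of rank $s-1$ (Appendix C.5). Their lower bound on the dimension is therefore tight up to a factor $O(\log(eK/k))$ for $K\ge2k$.

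## 6 Constant Calibration Dimension with Polynomial Agnostic Dimension

For CwR at a fixed cost, misspecification raises the dimension only to a polylogarithm of $K$. One might hope that this is typical when a small constant regret is tolerated. It is not. The proof is in Appendix D.

**Theorem 16.** *For every even $n$, there is a target loss with $K=6n^3$ labels and values in $[0,1.4]$ that has a calibrated 7-dimensional convex surrogate, while every $d$-dimensional convex surrogate has regret at least*
$$0.01-\sqrt{\frac{8d\ln K}{n}}.$$

The loss is CwR with additional set-valued predictions. Labels are grid points carrying a sign, and the sets are lines with a sign prescribed at each point. A calibrated surrogate can locate a heavy line by robust regression, ignoring the signs, and then check that single candidate. This extends the locate-and-check design of Cao et al. [2026] by one stage. A code must account for the signs of all lines at once, which forces a large dimension when the signs are random.

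## 7 Conclusions

The convex calibration dimension and the embedding dimension answer different questions. The first counts the outputs needed by an unrestricted model. The second counts the outputs needed by a linear model on arbitrary features. Below the embedding dimension, the optimal regret is the least defect of a code.

Our lower bounds are worst-case over feature spaces, so they leave room for smaller surrogates paired with specially designed models. The optimal surrogates use a randomized link, and evaluating them requires a linear program over the predictions. It remains open to remove the logarithmic gap in Corollary 14, and to attain its rate with a loss computable in time sublinear in $K$.

## A Proofs for Section 3

### A.1 Helper Lemma

**Lemma 17 (Balanced Minorants).** *Let $L$ be a convex surrogate on $\mathcal C\subseteq\mathbb R^d$, let $\eta\in\Delta^K$, and let $m=\inf_{\mathcal C}R_L(\cdot,\eta)$. There are affine functions $a_y$, for $y\in\operatorname{supp}\eta$, such that $a_y\le L(\cdot,y)$ on $\mathcal C$ and $\sum_y\eta_ya_y\equiv m$ on $\mathbb R^d$.*

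*Proof.* Let $F_y=\eta_yL(\cdot,y)$, extended by $+\infty$ outside $\mathcal C$. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [Rockafellar, 1970, Theorem 16.4]. Evaluating at $0$ gives vectors $v_y$ with $\sum_yv_y=0$ and $\sum_yF_y^*(v_y)=-m$. Take $a_y(\theta)=(\langle v_y,\theta\rangle-F_y^*(v_y))/\eta_y$. □

### A.2 Proof of Lemma 6

**Attainment.** The defect depends only on which lotteries have equal codes. It therefore depends only on the subspace of $\mathbb R^{\widehat{\mathcal Y}}$ spanned by the constants and the coordinates of $\psi$.

Take codes with $\delta_\rho(\psi_n)\to w_\rho(\ell,d)$. After passing to a subsequence, we may assume that they all have $r\le d$ coordinates, that these coordinates are orthonormal and orthogonal to the constants, and that $\psi_n\to\psi$.

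Fix $\eta$. Lemma 17 applied to $L_{\psi_n}$ gives affine functions $a_y^n$ with
$$a_y^n(\psi_n(t))\le\ell(t,y),\qquad\sum_y\eta_ya_y^n\equiv m_n\ge0,\qquad H(\eta)-\rho m_n\le\delta_\rho(\psi_n).$$
The values $a^n_y(\psi_n(t))$ lie in $[-B/\eta_y,B]$. By orthonormality, the coefficients of $a_y^n$ are bounded. A subsequential limit satisfies
$$a_y(\psi(t))\le\ell(t,y),\qquad \sum_y\eta_ya_y\equiv m,\qquad H(\eta)-\rho m\le w_\rho(\ell,d).$$
Then $a_y\le L_\psi(\cdot,y)$, so $R_{L_\psi}(\cdot,\eta)\ge m$. Since $\eta$ was arbitrary, $\delta_\rho(\psi)\le w_\rho(\ell,d)$. Padding with zeros makes $\psi$ a $d$-dimensional code.

**Nonnegativity.** Take $\theta=\psi(t)$ with $t$ optimal for $\eta$, and use $L_\psi(\psi(t),y)\le\ell(t,y)$.

**An embedding has zero defect.** Suppose that a convex loss $L$ embeds $\ell$ through $\psi$. Then $\min R_L(\cdot,\eta)=H(\eta)$, and convexity gives $L\le L_\psi$ on $\mathcal C_\psi$. Hence $\delta_1(\psi)=0$.

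**Zero defect gives an embedding.** Suppose that $\delta_1(\psi)=0$. Write $L_\psi(\cdot,y)$ as the restriction of a maximum $P_y$ of finitely many affine functions. Let $\Lambda$ be a common Lipschitz constant of the $P_y$ for the sup norm, and define the polyhedral loss
$$L(\theta,y)=P_y(\theta)+\Lambda\operatorname{dist}_\infty(\theta,\mathcal C_\psi),\qquad\theta\in\mathbb R^d.$$
If $\theta'$ is a point of $\mathcal C_\psi$ nearest to $\theta$, then $L(\theta,y)\ge L_\psi(\theta',y)$ for all $y$. Thus $R_L(\cdot,\eta)\ge H(\eta)$.

We also have $L(\psi(t),y)\le\ell(t,y)$. Choosing a full-support $\eta$ for which $t$ is optimal forces equality for every $y$. It follows that $\min R_L(\cdot,\eta)=H(\eta)$ for all $\eta$, and both conditions of Definition 2 hold. □

### A.3 Proof of Lemma 7

For each $\theta\in\mathcal C_\psi$, the minimax theorem gives
$$\min_\lambda\max_y\big[\ell(\lambda,y)-\rho L_\psi(\theta,y)\big]=\max_\eta\big[H(\eta)-\rho R_{L_\psi}(\theta,\eta)\big]\le\delta_\rho(\psi).$$
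Let $\varphi(\theta)$ be a minimizing lottery. Then $\mathcal R_\ell(\varphi\circ f)\le\rho\mathcal R_{L_\psi}(f)+\delta_\rho(\psi)$.

The function $\psi\circ h=\sum_t\psi(t)[\![h=t]\!]$ belongs to $\mathcal F$. Therefore $\inf_{\mathcal F}\mathcal R_{L_\psi}\le\mathcal R_{L_\psi}(\psi\circ h)\le\mathcal R_\ell(h)$, and the claim follows. □

## B Proofs for Section 4

### B.1 Proof of Theorem 8

Fix $\tau\in(0,1)$ with $2(1+\rho)B\tau\le\epsilon$. Full-support distributions with a unique optimal prediction are dense in $\Delta^K$. Choose a finite set $\mathcal Z$ of them such that every $\eta$ is within $\ell_1$-distance $\tau$ of $\mathcal Z$.

For $z\in\mathcal Z$, let $m(z)=\inf R_L(\cdot,z)$. Lemma 17 gives affine functions $a_{z,y}\le L(\cdot,y)$, with gradients $g_{z,y}$, such that
$$\sum_yz_ya_{z,y}\equiv m(z),\qquad\sum_yz_yg_{z,y}=0. \tag{4}$$

**Step 1: the distribution.** Let $\Pi$ be the polytope of laws of $(Z,T,Y)$ on $\mathcal Z\times\widehat{\mathcal Y}\times\mathcal Y$ that satisfy $\Pr(Z=z,Y=y)=z_y\Pr(Z=z)$. Let $\Pi_0\subseteq\Pi$ consist of the laws that also satisfy (2).

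Let $\pi_0\in\Pi$ be the law under which $Z$ is uniform, and $T$ is uniform and independent of $(Z,Y)$. By (4), $\pi_0\in\Pi_0$. Put $J(\pi)=\mathbb E_\pi[H(Z)-\rho\,\ell(T,Y)]$. Linear programming duality gives
$$\max_{\pi\in\Pi_0}J(\pi)=\min_{\psi:\widehat{\mathcal Y}\to\mathbb R^d}\ \max_{\pi\in\Pi}\Big(J(\pi)+\mathbb E_\pi\langle g_{Z,Y},\psi(T)\rangle\Big). \tag{5}$$

Fix $\psi$. Let $(\theta,\eta)$ attain $\delta_\rho(\psi)$, and choose $z\in\mathcal Z$ within distance $\tau$ of $\eta$. Define $\pi\in\Pi$ as follows. Set $Z=z$ and draw $Y\sim z$. Given $Y=y$, draw $T$ from a lottery that attains (1) at $(\theta,y)$.

Then $\mathbb E[\psi(T)\mid Y]=\theta$, so the last term of (5) equals $\langle\sum_yz_yg_{z,y},\theta\rangle=0$. Moreover,
$$J(\pi)=H(z)-\rho R_{L_\psi}(\theta,z)\ge\delta_\rho(\psi)-(1+\rho)B\tau.$$
By (5), some $\pi^*\in\Pi_0$ has $J(\pi^*)\ge w_\rho(\ell,d)-(1+\rho)B\tau$.

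The distribution of the task is $\pi=(1-\tau)\pi^*+\tau\pi_0\in\Pi_0$. Since $J$ takes values in $[-\rho B,B]$, we have $J(\pi)\ge w_\rho(\ell,d)-\epsilon$. A predictor that depends only on $Z$ has risk at least $\mathbb E_\pi H(Z)$. This proves item 2.

**Step 2: the surrogate risk.** Let $f(z,t)=\alpha(z)+\beta(t)$ take values in $\mathcal C$. By (4) and (2),
$$\mathbb E_\pi\,a_{Z,Y}(f(Z,T))=\mathbb E_\pi\,a_{Z,Y}(\alpha(Z))+\mathbb E_\pi\langle g_{Z,Y},\beta(T)\rangle=\mathbb E_\pi m(Z).$$
Since $L(\cdot,y)-a_{z,y}\ge0$ and $\pi\ge\tau\pi_0$, it follows that
$$\begin{aligned}
\mathcal R_L(f)-\mathbb E_\pi m(Z)&=\mathbb E_\pi\big[L(f(Z,T),Y)-a_{Z,Y}(f(Z,T))\big]\\
&\ge\tau\,\mathbb E_{\pi_0}\big[R_L(f(Z,T),Z)-m(Z)\big]\ge0.
\end{aligned}\tag{6}$$
Every function from $\mathcal Z$ to $\mathcal C$ lies in $\mathcal F$, and such functions approach the risk $\mathbb E_\pi m(Z)$. This value is therefore the infimum, which proves item 1.

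Along any minimizing sequence, (6) gives $R_L(f_n(z,t),z)\to m(z)$ for each of the finitely many pairs $(z,t)$. If $(L,\varphi)$ is calibrated, then $\varphi(f_n(z,t))$ is eventually the unique optimal prediction for $z$. This proves item 3. □

### B.2 Proof of Theorem 9

Items 1 and 2 of Theorem 8, with $\epsilon\to0$, give $\operatorname{Reg}_\rho(L,\varphi)\ge w_\rho(\ell,d)$ for every pair. Lemma 7, applied to an optimal code from Lemma 6, gives a polyhedral pair that attains this value. The last claim follows from Lemma 6. □

## C Proofs for Section 5

### C.1 Proof of Lemma 11

Let $\mathcal C_0$ be the convex hull of the label codewords, and take $\gamma<1$ with $K\gamma^d>s-1$. Each of the $K$ sets $(1-\gamma)\psi(y)+\gamma\mathcal C_0$ lies in $\mathcal C_0$. Each occupies at least a $\gamma^d$ fraction of its volume, measured in its affine hull. Hence some $\theta$ lies in $s$ of these sets.

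For the corresponding labels, $L_\psi(\theta,y)\le\gamma$. If $\eta$ is uniform on them, then $H(\eta)=\min\{c,1-1/s\}$. Now let $\gamma$ decrease to $((s-1)/K)^{1/d}$. □

### C.2 Proof of Theorem 12

The lower bounds follow from Theorem 9 and Lemma 11 with $s=2$.

For the upper bounds, let $n=\lceil K^{1/d}\rceil$. Place the labels at distinct points of $\{0,\dots,n-1\}^d$, and place $\bot$ at the center of the cube. For $\ell_{01}$, omit $\bot$ and set $c=0.5$.

The convex function $2c\|\theta-\psi(y)\|_\infty/(n-1)$ is at most $\ell(t,y)$ at every codeword $\psi(t)$. It is therefore at most $L_\psi(\theta,y)$. Let $\varphi(\theta)$ be a label whose codeword is nearest to $\theta$ in the sup norm. Then
$$\ell(\varphi(\theta),y)\le2\|\theta-\psi(y)\|_\infty\le\frac{n-1}{c}L_\psi(\theta,y)\le\frac{K^{1/d}}cL_\psi(\theta,y).$$
Thus $\delta_\rho(\psi)\le0$ for $\rho=K^{1/d}/c$. □

### C.3 Proof of Theorem 13

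**Buckets.** Let $q=3\lceil\log_2(eK/s)\rceil$, and draw $q$ independent uniformly random maps $[K]\to[64s]$. A *bucket* is a pair consisting of a map and a value. It contains the labels that the map sends to that value, so each label lies in $q$ buckets.

Fix a set of $j\le s$ labels and reveal its $qj$ hash values one at a time. Each falls in an already occupied bucket with conditional probability at most $j/(64s)$. The probability that the set meets fewer than $2qj/3$ buckets is therefore at most
$$2^{qj}\Big(\frac{j}{64s}\Big)^{qj/3}\le\Big(2^{-q}\,\frac js\Big)^j.$$
There are at most $(eK/j)^j$ such sets, and $2^{-q}eK/s\le1/4$. The total failure probability is at most $\sum_{j\ge1}4^{-j}<1$. Fix maps for which no set fails.

By Hall's theorem, whenever $|S|\le s$, we can assign to each $y\in S$ exactly $2q/3$ of its buckets, with no bucket assigned twice.

**The code.** In each bucket $b$, give the labels binary words of a common length $O(\log(2+|b|))$, with pairwise relative Hamming distance $\operatorname{dist}_b\ge1/3$. Such words exist by the Gilbert–Varshamov bound.

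For each $b$, the coordinates of $\psi(t)$ include $[\![t\in b]\!]$ and the bits of the word of $t$ in $b$. These bits are set to zero if $t\notin b$. By concavity of the logarithm,
$$d=O\big(qs\log(2+K/s)\big)=O\big(s\log^2(eK/s)\big).$$

**The inequality.** Fix $\theta$ and consider all lotteries $\lambda$ with $\psi(\lambda)=\theta$. Let $\nu_y$ be the minimum of $\lambda_y$ over them, and put $r=1-\sum_y\nu_y$. For each such $\lambda$, the residual $\mu=\lambda-\nu$ is nonnegative and has total mass $r$.

The vector $\sum_t\mu_t\psi(t)$ does not depend on $\lambda$. The Hamming distance to a fixed word is affine in the bits. Hence, for $y\in b$, neither of the quantities
$$C_b=\sum_{t\in b}\mu_t,\qquad D_{b,y}=\sum_{t\in b}\mu_t\operatorname{dist}_b(t,y)$$
depends on $\lambda$.

A lottery with $\mu_y=0$ shows that $D_{b,y}\ge C_b/3$. A lottery with $\lambda_y=M_y(\theta)$ shows that $D_{b,y}\le C_b-(M_y(\theta)-\nu_y)$. Therefore
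$$M_y(\theta)-\nu_y\le\tfrac23C_b\qquad\text{for every bucket }b\ni y.$$
Average this over the buckets assigned to $y$, and sum over $y\in S$. Since $\sum_bC_b=qr$,
$$\sum_{y\in S}\big(M_y(\theta)-\nu_y\big)\le\frac23\cdot\frac3{2q}\sum_bC_b=r.$$
Adding $\sum_{y\in S}\nu_y\le1-r$ gives (3). □

### C.4 Proof of Corollary 14

**Upper bounds.** Use the code of Theorem 13. Fix $\theta$, and let $\kappa$ be the $s$-th largest of the values $M_y(\theta)$. By (3), $\sum_y\max\{M_y(\theta)-\kappa,0\}\le1-s\kappa$. Hence
$$\sum_y\eta_yM_y(\theta)\le\kappa+(1-s\kappa)\max_y\eta_y\le\max\Big\{\frac1s,\ \max_y\eta_y\Big\}. \tag{7}$$
For $\ell_{01}$, this gives $\delta_1(\psi)\le1/s$. Take $s=\lceil1/\epsilon\rceil$.

For $\ell_{01c}$ with $c=1-1/s$, encode $y$ as $(\psi(y),0)$ and $\bot$ as $(0,1)$. Lotteries with the same code put the same mass $p$ on $\bot$. If $p<1$, their conditional lotteries on the labels have the same $\psi$-code. By (7), the risk of the envelope is at least
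$$pc+(1-p)\min\{c,1-\max_y\eta_y\}\ge H(\eta).$$
The defect is zero, and Lemma 6 applies.

**Lower bounds.** For item 1, Lemma 11 with $s=\lceil1/\epsilon\rceil$ shows that regret at most $\epsilon$ requires $(\epsilon K)^{-1/d}\ge1-2\epsilon\ge e^{-4\epsilon}$.

For item 2, zero defect requires $((s-1)/K)^{1/d}\ge1-1/s\ge e^{-1/(s-1)}$. Taking logarithms proves both bounds. □

### C.5 Proof of Remark 15

Apply Lemma 17 to the loss $1-M_y$, with $\eta$ uniform on a set $S$ of size $s$. By (3), $m\ge1-1/s$. The affine functions $A_y=1-a_y$ satisfy $A_y\ge M_y\ge0$ on $\mathcal C_\psi$, and their sum is a constant that is at most 1.

Since $A_y(\psi(y))\ge M_y(\psi(y))=1$, this constant equals 1. Thus $(A_y)_{y\in S}$ maps $\mathcal C_\psi$ into the simplex and maps the codewords of $S$ onto its vertices. □

## D Proof of Theorem 16

### D.1 The Target Loss

The labels are $y=(i,j,\sigma)\in[n]\times[3n^2]\times\{\pm1\}$. A *line* is a pair $t=(a,b)\in[n]\times[2n^2]$. Given signs $\sigma(t,i)$, it defines the label set
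$$A_t=\{(i,\ ai+b,\ \sigma(t,i)):i\in[n]\}.$$
There are three kinds of predictions:

- A label $y'$ has loss $[\![y\ne y']\!]$.
- A line $t$ has loss $0.4+[\![y\notin A_t]\!]$.
- Rejection has loss $0.41$.

These are uniquely optimal for, respectively, the point mass at $y'$, the uniform distribution on $A_t$, and the uniform distribution on a pair $(i,j,\pm1)$. So the loss is non-redundant.

Call $(i,j)$ a *site* if $n^2<j\le2n^2$. There are $n^3$ sites, and each lies on exactly one line of every slope. At each site, pair the lines of slopes $2k-1$ and $2k$. Give the two lines of each pair opposite signs, using an independent fair coin. Set all other signs to $+1$.

Let $S$ be the signed site-by-line incidence matrix. It is a Rademacher series $\sum_k\xi_kE_k$, where each $E_k$ has the form $e_{\rm site}(e_t-e_{t'})^\top$. For such a series of $d_1\times d_2$ matrices, Tropp [2015, Theorem 4.1.1] gives
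$$\mathbb E\|S\|\le\sqrt{2V\ln(d_1+d_2)},\qquad V=\max\Big\{\Big\|\sum_kE_kE_k^\top\Big\|,\ \Big\|\sum_kE_k^\top E_k\Big\|\Big\}.$$
The first sum is $nI$. The second is the Laplacian of a graph of maximum degree at most $n$. Thus $V\le2n$. Since $d_1+d_2=3n^3\le K$, we can fix signs with
$$\|S\|^2\le4n\ln K. \tag{8}$$

### D.2 The Regret Lower Bound

Let $\psi$ be a $d$-dimensional code. Choose affine coordinates on the affine hull of the line codewords so that a uniformly random line has mean zero and identity covariance. The matrix $\Psi$ whose rows are these codewords has $\|\Psi\|_F^2\le2n^3d$.

At a site, let $\lambda^\pm$ be uniform on the $n/2$ incident lines of sign $\pm1$. The vector $u=\psi(\lambda^+)-\psi(\lambda^-)$ is $2/n$ times the corresponding row of $S\Psi$. By (8), the average of $\|u\|_2^2$ over sites is at most $32d\ln K/n$. Hence some site $(i,j)$ has $\|u\|_2\le2\kappa$, where $\kappa=\sqrt{8d\ln K/n}$.

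A real random variable of variance 1 has range at least 2. The convex hull of the line codewords therefore has width at least 2 in every direction, and its difference body contains the ball of radius 2. So $u=\kappa(\psi(\mu^-)-\psi(\mu^+))$ for some lotteries $\mu^\pm$ on lines.

The two lotteries $(\lambda^\pm+\kappa\mu^\pm)/(1+\kappa)$ then have the same code $\theta$. They show that $L_\psi(\theta,(i,j,\pm1))\le0.4+\kappa$. The uniform distribution on these two labels has $H=0.41$. Hence $\delta_1(\psi)\ge0.01-\kappa$, and Theorem 9 gives the regret bound.

### D.3 Helper Lemma

**Lemma 18 (Adding a Stage).** *Let $U$ and $W$ be compact convex sets, and let $F$ be a continuous convex surrogate on $U$. Let $\mathcal O$ be a relatively open subset of $\Delta^K\times U$ that contains every $(\eta,u)$ for which $u$ minimizes $R_F(\cdot,\eta)$. Let $G(u,w,y)$ be $C^2$ near $U\times W$, with $\nabla_w^2G\succ0$ on $U\times W$.*

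*Then there is a continuous convex surrogate $L$ on $U\times W$ with the following property. For every $\eta$ and every minimizer $(u,w)$ of $R_L(\cdot,\eta)$, we have $(\eta,u)\in\mathcal O$, and $w$ minimizes $\sum_y\eta_yG(u,\cdot,y)$ over $W$.*

*Proof.* By compactness and the Schur complement criterion, $\widetilde G=G+M\|u\|_2^2+M$ is jointly convex and nonnegative for large $M$. Also by compactness, there is $\tau>0$ such that $R_F(u,\eta)-\min R_F(\cdot,\eta)\ge\tau$ outside $\mathcal O$.

Put $L=\Lambda F+\widetilde G$ with $\Lambda\tau>\max\widetilde G$. If $(\eta,u)\notin\mathcal O$, then replacing $u$ by a minimizer of $R_F(\cdot,\eta)$ strictly lowers $R_L$. The claim about $w$ holds because $G$ is the only term that depends on $w$. □

### D.4 The Calibrated Surrogate

Each condition below has the form "if a given prediction is optimal for $\eta$, then an open condition holds". There are finitely many predictions and optimality is a closed condition, so these conditions define open sets, as Lemma 18 requires.

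Comparing risks gives two facts:

- If a label $y$ is optimal, then $\eta_y\ge0.59$.
- If a line $t$ is optimal, then $\eta(A_t)\ge0.99$ and every label has mass at most $0.6$. In this case every value of $i$ has probability at most $0.61$.

**Stage 1: a median and two quantiles.** Number the labels by $\iota:\mathcal Y\to[K]$. Use scores $p\in[1,K]$ and $q_1,q_2\in[1,n]$, subject to $q_2-q_1\ge1$. The loss is $|p-\iota(y)|$ plus the pinball losses of $q_1$ and $q_2$ for the $0.15$- and $0.85$-quantiles of $i$.

A label of mass above one half is the unique median, as in Cao et al. [2026]. Every minimizer therefore satisfies:

> **(a)** If a label $y$ is optimal, then $|p-\iota(y)|<1/8$.

Suppose that a line is optimal. Any two such quantiles bound a closed interval of probability at least $0.7$, which must contain two integers. They are thus feasible, and the minimizing pairs $(q_1,q_2)$ are exactly the pairs of quantiles. Put
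$$v=\frac{i-(q_1+q_2)/2}{q_2-q_1}.$$
Every minimizer then satisfies:

> **(b)** If a line is optimal, then each of the events $v<-1/4$, $|v|<3/4$ and $v>1/4$ has probability greater than $0.14$.

**Stage 2: robust regression.** Add scores $(a,b)\in[1,n]\times[1,2n^2]$, and consider
$$G_0=\frac{|j-ai-b|}{\sqrt{1+v^2}}.$$
Suppose that $t=(a^*,b^*)$ is optimal and that (b) holds. Write $(a-a^*)i+(b-b^*)=\alpha v+\beta$, and let $N=\sqrt{\alpha^2+\beta^2}$.

Move from $t$ to $(a,b)$. On labels outside $A_t$, this lowers $G_0$ by at most $N$. On labels in $A_t$, it raises $G_0$ by $|\alpha v+\beta|/\sqrt{1+v^2}$. This increase is at least $N/8$ on one of the events in (b):

- If $|\beta|\ge|\alpha|$, it is at least $|\beta|/5\ge N/8$ on $|v|<3/4$.
- If $|\alpha|>|\beta|$, it is at least $|\alpha|/\sqrt{17}\ge N/8$ on an outer event where $\alpha v\beta\ge0$.

That event meets $A_t$ in probability at least $0.13$. The expectation of $G_0$ therefore rises by at least $(0.13/8-0.01)N\ge N/200$. Since $q_2-q_1\ge1$, we also have $\|(a,b)-t\|_\infty\le(n+1)N$.

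The smooth loss
$$G=\frac{\sqrt{\tau^2+(j-ai-b)^2}}{\sqrt{1+v^2}}+\tau(a^2+b^2)$$
converges uniformly to $G_0$ as $\tau\to0$. For small $\tau>0$, Lemma 18 yields a 5-dimensional convex surrogate whose minimizers satisfy (a) and:

> **(c)** If a line $t$ is optimal, then $\|(a,b)-t\|_\infty<1/8$.

**Stage 3: checking the candidates.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/8,1/8]$, and equal to 0 outside $(-1/4,1/4)$. Put
$$k_1=\chi(p-\iota(y)),\qquad k_2=\sum_{t=(a',b')}\chi(a-a')\chi(b-b')[\![y\in A_t]\!].$$
Apply Lemma 18 with $(r_1,r_2)\in[0,1]^2$ and $G=(r_1-k_1)^2+(r_2-k_2)^2$. We obtain a 7-dimensional convex surrogate whose minimizers satisfy (a), (c), $r_1=\mathbb Ek_1$ and $r_2=\mathbb Ek_2$.

The link considers three candidates: the label $\hat y$ whose number is nearest to $p$, the line $\hat t$ nearest to $(a,b)$, and rejection. It estimates their risks by $1-r_1$, $1.4-r_2$ and $0.41$, and returns a candidate with the smallest estimate.

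**Calibration.** Suppose that, for some $\eta$, the link returns suboptimal predictions along a minimizing sequence. By compactness, we may assume that the sequence converges to a minimizer.

At every score, $\mathbb Ek_1\le\eta_{\hat y}$ and $\mathbb Ek_2\le\eta(A_{\hat t})$. Along the sequence, $r_1-\mathbb Ek_1\to0$ and $r_2-\mathbb Ek_2\to0$. The true risk of the returned prediction is therefore at most the smallest estimate plus $o(1)$.

At the limit, (a) and (c) show that an optimal prediction is a candidate and that its estimate is exact. The smallest estimate is continuous in the score, so its limit is at most $H(\eta)$. Thus the risks of the returned predictions tend to $H(\eta)$. This is impossible for suboptimal predictions from a finite set, so the pair is calibrated. □
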